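# TAKING TURNS IN THE FLUID LIMIT: THE CRITICAL EXPLORATION RATE OF LOW-TEMPERATURE Q-TABLES WHEN COOPERATION IS CHEAP

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. Main Theorems and their Proofs
3. Application to Q-tables with finite memory

References

Appendix A. Additional Proofs

## 1. Introduction

Two Q-tables that learn slowly in a finite Markov game follow an ODE. Kerzreho 2025 derives this fluid limit and applies it to a prisoner's dilemma in which cooperating costs $2-g$ and gives $g$ to the opponent. The tables have discount factor $\gamma$, and they mix a soft-max of temperature $\tau$ with uniform exploration of rate $\varepsilon$. The uniform exploration supplies the Doeblin condition needed for averaging. We ask whether it is harmless. Can it keep two tables from settling on defection when they are too impatient or too forgetful to reward each other? How much of it does that take?

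We show that it can, and we find the critical amount as $g\to2$. All our results concern the ODE, at a temperature that is small once the other parameters are fixed.

- **Little exploration forces defection** (Theorem 1). For any finite state space, all solutions converge to defection if $\gamma<1-g/2$ and $\varepsilon g<2(2-g)$. Without memory, they do so for any $\gamma$ if $\varepsilon g<2(1-\gamma)(2-g)$.
- **More exploration makes the tables take turns** (Theorem 2). Take $g$ near 2, and tables that have no memory, or have a finite memory and $\gamma\le\frac34(2-g)$. In a range of rates starting just above $(1-\gamma)(2-g)$, an open set of initial tables leads the players to cooperate alternately forever. Both always rank defection strictly first.

The critical rate is therefore asymptotic to $(1-\gamma)(2-g)$ as $g\to2$, for all $\gamma$ without memory and for $\gamma<1-g/2$ with memory. In a suitable joint limit $g\to2$, $\varepsilon\to0$, memoryless tables each cooperate almost a quarter of the time, even with $\gamma=0$.

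The informal picture is as follows. While one player cooperates, the other samples cooperation through exploration and comes to overvalue it. When the gift stops, its estimate of defection falls onto this stale estimate. The soft-max then makes it cooperate until the error is corrected, which starts the same process in the first player.

That unequal update frequencies can sustain cooperation is the idea of Banchio and Mantegazza 2022; see also Wunder, Littman and Babes 2010. There, memoryless $\varepsilon$-greedy players cooperate simultaneously. This symmetric regime needs exploration to be *below* a threshold, equal to $1-\sqrt{(2-g)/g}$ in our game (Geng et al. 2026). The closest work on oscillations is Goll, Heitzig and Barfuss 2025. For memoryless soft-max tables without uniform exploration, they find numerically that a large $\gamma$ destabilises the rest point and creates a cycle. Our alternation coexists with a stable rest point, occurs at $\gamma=0$, and is proved. Its mechanism resembles the alternation of mutually inhibiting neurons (Wang and Rinzel 1992).

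On the side of convergence, Kianercy and Galstyan 2012 treat a memoryless equation from which the update frequencies have been removed. With memory, the equilibria and their local stability are known (Usui and Ueda 2021, Meylahn and Janssen 2022, Geng et al. 2026), and Bertrand et al. 2023 treat self-play with a shared table. Xu and Zhao 2024 and Liu, Xu and Zhao 2026 fix the learning rate and let exploration vanish, which is a different limit. We know of no earlier global convergence theorem for two independent tables in this game that keeps the update frequencies and allows any memory.

Section 2 states and proves the two theorems. Section 3 deduces the critical rate and the frequency of cooperation. Two preliminary propositions are proved in the appendix.

## 2. Main Theorems and their Proofs

### 2.1. Set up.

The players are $i\in\{1,2\}$, and $j$ denotes the opponent of $i$. Fix $g\in(1,2)$, $\varepsilon\in(0,1)$ and $\gamma\in[0,1)$, and write
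$$b=g,\qquad c=2-g,\qquad \eta=\varepsilon/2,\qquad\theta=1-\gamma .$$

**Assumption 1.** *The Markov game has the following properties.*

- *In every state, player $i$ chooses $a^i\in\{C,D\}$ and receives $r^i=2+b\,\mathbb 1\{a^j=C\}-c\,\mathbb 1\{a^i=C\}$.*
- *The state space $\mathcal S$ is finite. The state chain is irreducible and aperiodic when all action pairs have positive probability.*

In the game with *memory $k$*, the state is the list of the last $k$ action pairs. The example of Kerzreho 2025 is $k=1$, and $k=0$ gives a single state.

Player $i$ holds a table $X^i$. In state $s$ it cooperates with probability $\pi^i(C\mid s)=p_i=\sigma_\tau(u_i)$, where
$$u_i=X^i(s,C)-X^i(s,D),\qquad \sigma_\tau(u)=\eta+\frac{1-2\eta}{1+e^{-u/\tau}}.$$
Let $\mu_X$ be the invariant law of the state when the tables are frozen at $X$. It is bounded below uniformly in $X$ and $\tau$. With the learning rate absorbed into time, the fluid limit is
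$$\dot X^i(s,a)=\mu_X(s)\,\pi^i(a\mid s)\Big(\mathbb E\big[r^i+\gamma\max_{a'}X^i(s',a')\,\big|\,s,\,a^i=a\big]-X^i(s,a)\Big).\tag{1}$$
"For small $\tau$" means for all $\tau$ below a threshold that may depend on every other parameter.

The *defection table* is $X^*(s,D)=(2+b\eta)/\theta$, $X^*(s,C)=X^*(s,D)-c$. At each state $s$, put
$$V_i=X^i(s,D)-X^*(s,D),\qquad m_i=X^i(s,C)-X^*(s,C),\qquad \xi_i=p_i-\eta,$$
so that $u_i=m_i-V_i-c$. The continuation values are
$$y_i^a=\gamma\,\mathbb E\big[V_i(s')+u_i(s')^+\mid s,\,a^i=a\big].$$
They are affine in $p_j$. We study a state $s$ in *its own clock*, obtained by dividing the vector field (1) by $\mu_X(s)$. This clock counts the visits to $s$. In it,
$$\dot V_i=(1-p_i)e_i,\qquad \dot m_i=p_i(b\xi_j+y_i^C-m_i),\qquad\text{where } e_i=b\xi_j+y_i^D-V_i.\tag{2}$$
Subtracting gives
$$\dot u_i=-(1-2p_i)e_i-p_i(c_i+u_i),\qquad\text{where } c_i=c+y_i^D-y_i^C.\tag{3}$$

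**Proposition 1.** *Every solution of (1) is bounded in forward time. Moreover:*

*(a) Suppose that $\#\mathcal S=1$ or $\gamma b<2\theta c$. Put $c_0=c$ if $\#\mathcal S=1$, and $c_0=c-\gamma b/(2\theta)$ otherwise. There is $\bar p\in(\max(\eta,\frac14),\frac12)$ such that, for small $\tau$, the set*
$$\Omega_\tau=\{0\le V_i\le b/(2\theta),\ \ m_i\ge0,\ \ p_i\le\bar p\ \text{ for both players and all states}\}$$
*is forward invariant. On it, $u_i<0$ and $c_i\ge c_0$.*

*(b) If $\#\mathcal S=1$ or $\gamma b<\theta c$, then $\bar p$ can be chosen so that, for small $\tau$, $\Omega_\tau$ contains every bounded solution defined on $\mathbb R$.*

*(c) Let $X^\circ$ be a pair of tables without ties, each solving its Bellman equation against the $\varepsilon$-greedy policy of the other. For example, both may equal $X^*$. There is a ball around $X^\circ$, independent of $\tau$, which for small $\tau$ is attracted to a single rest point. This rest point tends to $X^\circ$ as $\tau\to0$.*

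The next proposition describes the limit $\tau\to0$. It is a form of the sliding motion of Filippov 1988. Part (ii) also covers the times at which both players slide.

**Proposition 2.** *In the setting of Proposition 1(a), fix a state $s$ and let $\tau_n\to0$. Let $X^n$ be solutions in $\Omega_{\tau_n}$, defined on a common interval in the clock of $s$. Along a subsequence, $X^n$ converges locally uniformly to a Lipschitz path $X$, and the probabilities $p_i^n$ at $s$ converge weak-$*$ to functions $p_i\in[\eta,\bar p]$. We call this a **limit path**, and we call player $i$ **tied** when $u_i=0$. Define $y_i^a,e_i,c_i$ from $X$ and $p_j$ as above. At almost every time:*

*(i) An untied player has $p_i=\eta$. If at least one player is untied, (2) and (3) hold for both.*

*(ii) A tied player satisfies $e_i\le-c_0p_i$ and $\dot m_i=\dot V_i\le-c_0p_i$.*

Both propositions are proved in the appendix. Statements about derivatives or probabilities along a limit path are meant almost everywhere.

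### 2.2. Convergence to defection.

**Theorem 1.** *Under Assumption 1, suppose that one of the following holds:*

*(a) $\#\mathcal S=1$ and $\varepsilon g<2(1-\gamma)(2-g)$;*

*(b) $\gamma<1-g/2$ and $\varepsilon g<2(2-g)$.*

*Then, for small $\tau$, all solutions of (1) converge to the same rest point. It tends to the pair of defection tables as $\tau\to0$.*

*Proof.* **Step 1.** Reduction to limit paths.

The conditions read $\eta b<\theta c$ in case (a), and $\gamma b<\theta c$, $\eta b<c$ in case (b). Let $\mathcal A_\tau$ be the union of the bounded solutions defined on $\mathbb R$. It contains all $\omega$-limit sets, and it lies in $\Omega_\tau$ by Proposition 1(b). By Proposition 1(c), it suffices to show that $\mathcal A_\tau$ shrinks to the defection tables as $\tau\to0$. By Proposition 2, this holds if $V_i\equiv m_i\equiv0$ on every limit path on $\mathbb R$, at every state.

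We use the following fact, which is seen by going backward in time.

$(\star)$ Let $F$ be bounded and Lipschitz on $\mathbb R$. If, for every $h>0$, $\dot F$ is bounded above by a negative constant on $\{F\ge F_0+h\}$, then $F\le F_0$.

**Step 2.** Case (a).

Here $y_i^C=y_i^D=\gamma V_i$. Put $\Lambda_i=m_i+\frac{c/b-\eta}{1-\eta}V_i\ge0$. If $i$ is untied, (2) gives
$$\dot\Lambda_i=c\xi_j-\eta m_i-(\theta c/b-\eta)V_i .$$
If $i$ is tied, Proposition 2(ii) gives $\dot\Lambda_i\le-c\xi_i-c\eta$. Since $\Lambda_i$ is bounded, there is $\nu>0$ such that in both cases
$$\dot\Lambda_i\le c\xi_j-c\xi_i-\nu\Lambda_i .$$
Adding the two inequalities and applying $(\star)$ gives $\Lambda_1+\Lambda_2\equiv0$.

**Step 3.** Case (b): bounding the estimates of cooperation.

Let $\bar V=\limsup_{\tau\to0}\sup_{\mathcal A_\tau}\max_{i,s}V_i$, and suppose that $\bar V>0$. After renaming the players, there is a limit path on $\mathbb R$, at some state, with $V_1(0)=\bar V$. Along it, $V_i\le\bar V$ at all states. Put
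$$\bar y=\gamma\bar V,\qquad w=\theta\bar V/b\in(0,\tfrac12],\qquad c'=c-\bar y,\qquad \ell=\max(1,\eta b/c').$$
Then $y_i^a\in[0,\bar y]$ and $c_i\ge c'$. The hypotheses give $\bar y<cw$, hence
$$\ell<\frac1{1-w}.\tag{4}$$

Let $z_i=\max\big(1,(m_i-\bar y)/c'\big)$. A tied player has $z_i=1+V_i/c'$. Unless both players are tied,
$$\dot z_i\le\ell\xi_j-\xi_iz_i-\eta(z_i-1).\tag{5}$$
Indeed, if $i$ is untied, then $\xi_i=0$ and $\dot m_i\le\eta(b\xi_j+\bar y-m_i)$. If only $i$ is tied, then $\xi_j=0$ and $\dot m_i\le p_i(\bar y-m_i)$.

Consider $F=z_1+\ell\log z_2$. When both players are tied, $\dot F\le-c_0\eta/c'$. Otherwise (5) gives
$$\dot F\le\xi_1\Big(\frac{\ell^2}{z_2}-z_1\Big)-\eta(z_1-1)-\eta\ell\Big(1-\frac1{z_2}\Big).$$
If $z_1z_2\le\ell^2$, then $v=\log z_2$ lies in $[0,2\log\ell]$, and by convexity
$$F\le\ell^2e^{-v}+\ell v\le\max(\ell^2,\,1+2\ell\log\ell)=\ell^2 .$$
So the first term in the bound on $\dot F$ is nonpositive on $\{F>\ell^2\}$. By $(\star)$, $F\le\ell^2$ at all times.

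**Step 4.** Case (b): bounding the estimates of defection.

Put $W=(V_1-\bar y)/b$ and $G=W^++\log z_2$. If player 1 is tied, then $W\le c'(z_1-1)/b\le(z_1-1)/\ell$, because $c'\ell\le b$. So if player 1 is tied or $W\le0$,
$$G\le(F-1)/\ell\le\ell-1/\ell .$$
In the remaining case, (2) gives $\dot W\le(1-\eta)(\xi_2-W)$. With (5), this yields
$$\dot G\le-(1-\eta)W-\eta(1-1/z_2).$$
By $(\star)$, $G\le\ell-1/\ell$ at all times.

**Step 5.** Case (b): conclusion.

The function $W$ attains its maximum $w$ at time 0. So $\dot W\ge0$ and $W>0$ on a set of positive measure in every interval $(-h,0)$. At almost all such times, player 1 is untied by Proposition 2(ii), and $\xi_2\ge W>0$. Hence player 2 is tied, and (3) with $\dot u_2=0$ gives
$$V_2\ge-e_2\ge \frac{c'p_2}{1-2p_2}.$$
Therefore $\log z_2\ge1-1/z_2\ge p_2/(1-p_2)\ge W/(1-W)$. By continuity and (4),
$$G(0)\ge w+\frac w{1-w}=\frac1{1-w}-(1-w)>\ell-\frac1\ell ,$$
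which contradicts Step 4.

Thus $\bar V=0$, and $V_i\equiv0$ at all states on every limit path on $\mathbb R$. By Proposition 2(ii), ties then occupy a null set of times. So $\dot m_i=-\eta m_i$, and boundedness gives $m_i\equiv0$. □

### 2.3. Taking turns.

We now consider the game with memory $k$. Let $s_0$ be the state in which all remembered actions are $D$. Put
$$\rho=\frac{\varepsilon}{2(1-\gamma)},\qquad\lambda=\frac{\rho b}{c}=\frac{\varepsilon g}{2(1-\gamma)(2-g)},\qquad \kappa=\begin{cases}1&\text{if }k=0,\\5&\text{if }k\ge1.\end{cases}$$
Condition (a) of Theorem 1 is $\lambda<1$. For $\lambda>1$, let $K_\lambda$ be the positive solution of $K=\log(1+\lambda K)$. It satisfies $\log\lambda\le K_\lambda\le2\log\lambda$, because $e^{K/2}\le(e^K-1)/K\le e^K$.

**Theorem 2.** *Fix $k\ge0$, $\lambda_0>1$, $A>0$ and $\delta\in(0,\frac14)$. There is $\rho_0>0$ with the following property. Suppose that*
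$$\rho\le\rho_0,\qquad\lambda_0\le\lambda\le\rho^{-A},\qquad\text{and, if }k\ge1,\quad\gamma\le\tfrac34(2-g).$$
*Then, for small $\tau$, there is a nonempty open set of initial tables from which the solution of (1) behaves as follows.*

*(i) At all times and in all states, both players value $D$ strictly above $C$.*

*(ii) In the clock of $s_0$, the half-line $[0,\infty)$ splits into consecutive turns, which belong alternately to players 1 and 2. Each turn $I$ of player $i$ satisfies, at the state $s_0$,*
$$\Big|\frac{\theta|I|}{\log(\lambda^2/\rho)}-1\Big|\le\delta,\qquad(1-\delta)K_\lambda\le\theta\!\int_I\xi_i\le(1+\delta)K_{\kappa\lambda},\qquad\theta\!\int_I\xi_j\le\delta K_\lambda .$$

*In particular, the solution does not converge.*

*Proof.* **Step 1.** The equations at $s_0$.

Here and in Lemma 1, $O(\cdot)$ and $o(\cdot)$ refer to $\rho\to0$ and are uniform once $k,\lambda_0,A,\delta$ are fixed. Put $L=\log(1/\rho)$. We have $c\le2\rho$, $\ \rho\le c\lambda\le2\rho$ and $\log\lambda=O(L)$. If $k\ge1$, then $\theta=1-O(\rho)$ and $\gamma b/(2\theta)\le4c/5$. So Proposition 1(a) applies with $c_0\ge c/\kappa$. We work in $\Omega_\tau$, which gives (i).

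Let $V_i'$ be the value of $V_i$ at the state that follows $s_0$ when $i$ defects and $j$ cooperates. Put
$$\Delta_i=\gamma(V_i'-V_i),\qquad d_i=\theta V_i-\eta\Delta_i,\qquad b_i=b+\Delta_i .$$
Then $|\Delta_i|\le c$, and $\Delta_i=0$ if $k=0$. Mutual defection leads from $s_0$ back to $s_0$, so $y_i^D=\gamma V_i+p_j\Delta_i$. Hence
$$e_i=b_i\xi_j-d_i,\qquad 1\le b_i\le2,\qquad b_i=2-O(\rho),\qquad c/\kappa\le c_i\le2c .\tag{6}$$
Moreover $c_i\le c+o(c)$ whenever $p_j=\eta$ and $d_i=o(1)$. Indeed $c_i=c$ if $k=0$, and $c_i\le c+y_i^D$ otherwise.

The chain leaves $s_0$ with probability at most $p_1+p_2$. From any state, it is at $s_0$ after $k$ steps with probability at least $4^{-k}$. The mean return time therefore satisfies
$$1/\mu_X(s_0)\le1+k4^k(p_1+p_2).$$
For $k\ge1$, this gives $\dot V_i'=O(p_1+p_2)$ in the clock of $s_0$. Thus, for all $k$,
$$\dot d_i=(1+O(\rho))\,\theta\dot V_i+O\big(c\eta(p_1+p_2)\big).\tag{7}$$
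All these relations also hold on limit paths, because the bounds are affine in $(p_1,p_2)$.

**Step 2.** One turn at positive temperature.

Put $x_-=(1-\frac\delta2)\lambda K_\lambda$ and $x_+=(1+\frac\delta2)\lambda K_{\kappa\lambda}$. Consider the conditions
$$x_-\le d_i/c\le x_+,\qquad d_j\le c\,d_i/100,\qquad u_j\ge-c/L .\tag{$E_i$}$$
Let $\Sigma_i^\tau$ be the set of tables in $\Omega_\tau$ that satisfy $(E_i)$ and $p_i\ge2\eta$ at $s_0$.

Fix all parameters except $\tau$, with $\rho$ small. We claim that, for small $\tau$, every solution starting in $\Sigma_1^\tau$ is in $\Sigma_2^\tau$ at the end of an interval $I$ that satisfies (ii) for $i=1$.

If not, take counterexamples with $\tau_n\to0$ and extract a limit path. It satisfies $(E_1)$ at time 0. It also has $u_1(0)=0$, because $2\eta\le p_1^n\le\bar p$ forces $u_1^n=O(\tau_n)$. Lemma 1 below gives a time $t_*$ at which $u_2=0$, and at which both $(E_2)$ and the bounds in (ii) are strict. They remain strict if $t_*$ is replaced by any time in a short interval $[t_*,t_*+h]$.

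Apply Lemma 1(a) at time $t_*$, with the players exchanged. After reducing $h$, we get $p_2\ge p_*>2\eta$ on that interval. By weak convergence, for large $n$ there is a time in it at which $p_2^n\ge2\eta$. At that time $X^n\in\Sigma_2^{\tau_n}$ and the bounds in (ii) hold, a contradiction.

**Step 3.** Iteration.

By symmetry, the claim also holds with the players exchanged. Iterating it proves (ii) for all solutions starting in $\Sigma_1^\tau$.

This set has nonempty interior for small $\tau$. To see this, take $V_1=c\lambda K_\lambda/\theta$, $\ p_1=3\eta$ and $u_2=-c/(2L)$ at $s_0$. Take all remaining coordinates $V$ and $m$ positive and close to 0. Every defining inequality is then strict.

Finally, since $\delta<\frac14$, the averages of $\xi_1$ over the two kinds of turn stay a fixed distance apart. This excludes convergence. □

**Lemma 1.** *In the setting of Theorem 2, consider a limit path at $s_0$ on $[0,\infty)$. Suppose that $u_1(0)=0$ and that $(E_1)$ holds at time 0. If $\rho$ is small enough, then:*

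*(a) $p_1\ge p_*$ on an initial interval, where $p_*>0$ depends only on $\lambda_0$.*

*(b) There is $t_*>0$ at which $u_2=0$ and $(E_2)$ holds strictly. Moreover $\xi_2=0$ on $(0,t_*)$, and*
$$\theta t_*=(1+o(1))\log(\lambda^2/\rho),\qquad(1-\tfrac\delta2)K_\lambda<\theta\!\int_0^{t_*}\!\xi_1<(1+\tfrac\delta2)K_{\kappa\lambda}.$$

*Proof.* Put $x=d_1(0)/c$. Then $x\ge\frac12\log\lambda_0$ and $d_1(0)=O(\rho L)$.

**Step 1.** Player 1 takes over.

By continuity, on some interval $[0,t_0]$ we have
$$cx_-/2\le d_1=O(\rho L),\qquad d_2\le cd_1/50,\qquad u_2\ge-c/5 .$$
When player 2 is tied, Proposition 2(ii) and (6) give
$$\xi_1+cp_2/5\le d_2.\tag{8}$$
So $\xi_2\le d_1/10$, whether or not player 2 is tied.

At positive temperature, (3) and (6) give $\dot u_1\ge(1-2p_1)d_1-2\xi_2-2cp_1$. This bound is affine in $(p_1,p_2)$, so it passes to the limit. Hence
$$\dot u_1\ge\tfrac45d_1-2p_1(d_1+c).$$
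The right side is positive unless $p_1\ge\frac25 d_1/(d_1+c)$. This last quantity is at least a constant $p_*>0$ depending only on $\lambda_0$. An untied player has $p_1=\eta<p_*$, so $u_1$ cannot become negative. Therefore $\dot u_1=0$ and $p_1\ge p_*$ on $[0,t_0]$, which proves (a).

Now $\xi_1>d_2$, so by (8) player 2 is untied almost everywhere on $[0,t_0]$. Then (3) gives
$$\dot u_2=(1-2\eta)(d_2-b_2\xi_1)-\eta(c_2+u_2),\tag{9}$$
which is negative. Thus $u_2<0$ on $(0,t_0]$.

**Step 2.** The motion of player 1.

Let $t_*$ be the first positive time at which $u_2=0$ or $d_1=c\rho/L^2$. Put $K(t)=\theta\int_0^t\xi_1$.

On $(0,t_*)$ we have $p_2=\eta$ and $e_1=-d_1$, and (9) holds. By (3), either $p_1=\eta$, or player 1 is tied and
$$p_1=\frac{d_1}{2d_1+c_1}.\tag{10}$$
Hence $c\xi_1\le5d_1$ and $cp_1=O(L^2d_1)$. By (2) and (7),
$$\dot d_1=-(1+O(\rho L^2))\,\theta(1-p_1)d_1 .\tag{11}$$
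So $d_1$ decreases, $\theta t_*=O(L)$ and $\eta t_*=O(\rho L)$. Integrating (11) gives
$$d_1(t)=(1+o(1))\,cx\,e^{K(t)-\theta t}\qquad(0\le t\le t_*).\tag{12}$$

If player 1 is untied, then $\dot u_1\ge(1-2\eta)d_1-2c\eta$. So player 1 stays tied as long as $d_1\ge3c\eta$. Whenever it is tied, (10) and (11) give
$$\theta p_1=-(1+o(1))\frac{\dot d_1}{d_1+c_1}.$$
Since $c/\kappa\le c_1\le c+o(c)$, integration yields
$$\begin{aligned}K(t)&\le(1+o(1))\log(1+\kappa x)&&\text{for all }t\le t_*,\\ K(t)&\ge(1-o(1))\log(1+x)&&\text{once }d_1(t)\le c\rho^{1/2}.\end{aligned}\tag{13}$$
In particular $K(t_*)=O(L)$.

**Step 3.** The motion of player 2.

On $(0,t_*)$,
$$\dot V_2=(1-\eta)(b_2\xi_1-\theta V_2+\eta\Delta_2),$$
and $(E_1)$ gives $0\le\theta V_2(0)=o(c)$. Variation of constants gives
$$d_2(t)=(2+o(1))\,\theta\int_0^te^{-\theta(t-v)}\xi_1(v)\,dv+o(c).$$
By (12), this can be written as
$$d_2(t)=(2+o(1))\,J(t)\,\frac{d_1(t)}c+o(c),\qquad J(t)=\theta\int_0^t\frac{c\,\xi_1(v)}{d_1(v)}\,e^{K(v)-K(t)}\,dv .\tag{14}$$
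Note that $J(t)\le5\theta t=O(L)$.

Next put
$$M=m_2+\frac{\rho\gamma}{1-\eta}V_2=c+u_2+(1+O(\rho))V_2 .$$
Using (2) and $\eta+\rho\gamma=\rho$,
$$\dot M=c\lambda\xi_1-\eta m_2+\eta(y_2^C-\gamma V_2)+\rho\gamma p_1\Delta_2 .$$
The last two terms vanish if $k=0$, and they are $O(c\eta)$ otherwise. We have $\theta M(0)=\theta c+o(c)$, $\ 0\le m_2\le M$ and $\eta t_*=o(1)$. Therefore
$$\theta M(t)=\theta c+(1+o(1))c\lambda K(t)+o(c).$$
In terms of $u_2$, this reads
$$\theta u_2(t)=(1+o(1))\,c\lambda K(t)-(1+o(1))\,d_2(t)+o(c).\tag{15}$$

**Step 4.** The end of the turn.

Suppose that $d_1(t_*)=c\rho/L^2$. Then $d_2(t_*)=o(\rho)$ by (14), while $K(t_*)$ is bounded away from 0 by (13). So (15) gives $u_2(t_*)>0$, which is impossible. Hence $u_2(t_*)=0$, and (15) gives $d_2(t_*)=O(\rho L)$.

In every interval $(t_*-h,t_*)$, we have $\dot u_2>0$ on a set of positive measure. At those times, for small $h$, (9) forces $\xi_1<d_2$, so $p_1=O(\rho L)$. Then either $d_1\le3c\eta$, or (10) gives $d_1=O(c\rho L)$. Thus
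$$c\rho/L^2\le d_1(t_*)=O(c\rho L).\tag{16}$$
Both bounds in (13) therefore apply at $t_*$, and (15) gives
$$d_2(t_*)/c=(1+o(1))\,\lambda K(t_*).\tag{17}$$

**Step 5.** Verification of $(E_2)$.

Consider the ratios
$$\frac{\log(1+(1\pm\delta/2)v)}{\log(1+v)},\qquad v\ge\log\lambda_0 .$$
By strict concavity they lie strictly between $1-\delta/2$ and $1+\delta/2$. They tend to 1 as $v\to\infty$, so they stay a fixed distance from these endpoints. Take $v=\lambda K_\lambda$ with the minus sign and $v=\kappa\lambda K_{\kappa\lambda}$ with the plus sign. With (13), this proves the bounds on $K(t_*)$ in (b), with a fixed relative margin. By (17), $x_-<d_2(t_*)/c<x_+$.

By (16), $d_1$ decreases from $c\rho^{1/3}$ to $c\rho^{2/3}$ before $t_*$. By (11), this takes a time of at least $(1-o(1))L/(3\theta)$. At these times $v$, (10) gives $c\xi_1/d_1\ge1-o(1)$, and $K(t_*)-K(v)=O(\rho^{1/3}L)$. So $J(t_*)\ge L/4$. Now (14) and (17) give
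$$d_1(t_*)=O\big(c\,d_2(t_*)/L\big),$$
which proves the second condition of $(E_2)$ strictly.

On $(0,t_*)$ we have $\dot u_1\ge-2c\eta$. So $u_1(t_*)\ge-O(c\rho L)>-c/L$, which is the third condition.

Finally, $\log x=\log\lambda+o(L)$, and $K(t_*)=\log\lambda+o(L)$ by (13). By (12) and (16), $\theta t_*=L+2\log\lambda+o(L)$. □

## 3. Application to Q-tables with finite memory

### 3.1. The critical exploration rate.

Say that *defection is global* if the conclusion of Theorem 1 holds. For memory $k$, let $\varepsilon_k(g,\gamma)$ be the infimum of the rates $\varepsilon\in(0,1)$ for which defection is not global, with $\inf\emptyset=1$.

**Corollary 1.** *Fix $k\ge0$. As $g\to2$,*
$$\varepsilon_k(g,\gamma)\sim(1-\gamma)(2-g),$$
*uniformly in $\gamma\in[0,1)$ if $k=0$, and uniformly in $\gamma\in[0,1-g/2)$ if $k\ge1$.*

*Proof.* For $g$ near 2, Theorem 1 gives $\varepsilon_k\ge2\theta c/b$. Fix $\lambda>1$. The rate $\varepsilon=2\lambda\theta c/b$ has $\rho=\lambda c/b\to0$, so Theorem 2 applies to it for $g$ near 2. Since $2/b\to1$, the result follows. □

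With memory, the bound on $\gamma$ is also asymptotically sharp. We obtain the following phase diagram, which covers the memory-one game of Kerzreho 2025.

**Corollary 2.** *Fix $k\ge1$, $\hat\gamma\ge0$ and $\hat\varepsilon>0$ with $\max(\hat\gamma,\hat\varepsilon)\ne1$. Let $\gamma=\hat\gamma(1-g/2)$ and $\varepsilon=\hat\varepsilon(2-g)$. For $g$ close enough to 2, defection is global if and only if $\max(\hat\gamma,\hat\varepsilon)<1$.*

*Proof.* If the maximum is below 1, apply Theorem 1(b). If $\hat\gamma\le1<\hat\varepsilon$, then $\lambda\to\hat\varepsilon$ and Theorem 2 applies.

If $\hat\gamma>1$, we use the known win-stay, lose-shift equilibrium (Usui and Ueda 2021, Meylahn and Janssen 2022). Its greedy action is $C$ exactly when the two actions of the last round agree. The value after agreement exceeds the value after disagreement by $(1-\varepsilon)b-c$. So the advantage of the prescribed action is at least
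$$\gamma(1-\varepsilon)\big((1-\varepsilon)b-c\big)-c=(\hat\gamma-1+o(1))\,c>0 .$$
Proposition 1(c) then gives a second rest point. □

If $k=0$ or $\gamma<1-g/2$, the transition in $\varepsilon$ cannot be seen from the rest points. Any rest point lies in $\Omega_\tau$ and has $u_i=-c_i\le-c_0$ by (2) and (3). It therefore tends to the defection tables as $\tau\to0$. By Proposition 1(c), for every $\varepsilon$ and small $\tau$, the rest point is unique and locally attracting.

### 3.2. How much the tables cooperate.

In the clock of $s_0$, the time average of $p_i$ is the frequency with which player $i$ cooperates at $s_0$. For $k=0$ this is its overall frequency of cooperation. For $k\ge1$, the state $s_0$ accounts for at least a fraction $4^{-k}$ of the rounds on $\Omega_\tau$.

**Corollary 3.** *Fix $k\ge0$, $A>0$ and $h>0$. Suppose that $\lambda=\rho^{-A}$, that $\rho$ is small enough, and that $\gamma\le\frac34(2-g)$ if $k\ge1$. For small $\tau$, from a nonempty open set of initial tables, each player's lower and upper long-run frequencies of cooperation at $s_0$ are within $h$ of*
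$$\frac{A}{4A+2}.$$

*Proof.* Average Theorem 2(ii) over pairs of turns, with $\delta$ small. Both $K_\lambda$ and $K_{\kappa\lambda}$ equal $(A+o(1))L$, while $\log(\lambda^2/\rho)=(2A+1)L$ and $\eta=o(1)$. □

For large $A$, this frequency approaches $1/4$, although the exploration rate is arbitrarily small. When $k=0$, the bounds on the frequency of excess cooperation depend only on $\rho$ and $\lambda$. In a fixed game with $g$ near 2, cooperation therefore persists as $\varepsilon\to0$ if $1-\gamma$ decreases in a suitable fixed proportion.

### 3.3. Scope of the results.

Theorem 1 is not asymptotic in $g$. For $g=1.5$ and $\varepsilon=0.1$, it applies to every memory when $\gamma<0.25$, and to memoryless tables when $\gamma<0.85$. Its sharpness is proved only as $g\to2$.

The thresholds on $\tau$ come from compactness and are not explicit. We do not prove that the alternating solutions are periodic. Neither theorem covers the memory-one simulation of Kerzreho 2025, which has $\gamma=0.9$ and $\tau=0.5$.

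## Appendix A. Additional Proofs

### A.1. Proposition 1.

*Proof.* Equation (1) has the form $\dot X=R(X)(B(X)-X)$, where $R$ is diagonal with entries bounded below by a positive constant. Since $\|B(X)\|_\infty\le4+\gamma\|X\|_\infty$, solutions are bounded in forward time.

We first make an observation. Suppose that $|e_i|\le b/\theta$ and $c_i\ge c_*$, for some $c_*>0$ independent of $\tau$. Choose $\bar p$ so close to $\frac12$ that $(1-2\bar p)b/\theta\le\eta c_*/4$. For small $\tau$, the condition $p_i\in[\bar p,1-\bar p]$ implies $|u_i|\le c_*/2$. Then (3) gives
$$\dot u_i\le-\eta c_*/4\qquad\text{whenever }\bar p\le p_i\le1-\bar p.\tag{18}$$

(a) On the polytope $\Omega_\tau$ we have $u_i<0$ and $0\le y_i^a\le\gamma b/(2\theta)$. With a single state, $y_i^C=y_i^D$. So $c_i\ge c_0$ and $|e_i|\le b/\theta$. By (2) and (18), the vector field points weakly inward on every face. Hence $\Omega_\tau$ is forward invariant.

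(b) On a bounded solution defined on $\mathbb R$, each coordinate lies between the infimum and the supremum of its target. Let $\underline U$ and $\overline U$ be the infimum and supremum of $V_i+u_i^+=\max(V_i,m_i-c)$ over times and states. The targets of $V_i$ and $m_i$ lie in $[\gamma\underline U,\,b+\gamma\overline U]$. So $\underline U\ge\gamma\underline U$ and $\overline U\le b+\gamma\overline U$. It follows that
$$m_i\ge0,\qquad 0\le V_i\le b/\theta,\qquad 0\le y_i^a\le\gamma b/\theta .$$
The observation therefore applies, with $c_*=c$ for a single state and $c_*=c-\gamma b/\theta$ otherwise.

Suppose that $p_i>\bar p$ at some state and time. By (18), $p_i>1-\bar p$ on a half-line $(-\infty,t_1)$. On this half-line the function
$$H=V_i-\int_1^{u_i}\frac{1-\sigma_\tau(v)}{2\sigma_\tau(v)-1}\,dv$$
is bounded. But the terms in $e_i$ cancel in its derivative, and (2) and (3) give
$$\dot H=\frac{p_i(1-p_i)}{2p_i-1}\,(c_i+u_i)\ge\eta(1-\eta)c_* ,$$
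a contradiction. So $p_i\le\bar p$ everywhere. Then $u_i<0$, and $\sup V_i\le b/2+\gamma\sup V_i$. Hence the solution lies in $\Omega_\tau$.

(c) Take a closed sup-norm ball of radius $r$ around $X^\circ$ that contains no ties. On it, the policies converge in $C^1$ to the constant $\varepsilon$-greedy policies as $\tau\to0$. So $B$ has Lipschitz constant at most $\gamma+o(1)$ there, and $B(X^\circ)\to X^\circ$. For small $\tau$, $B$ is a contraction of the ball, and its fixed point $X_\tau$ tends to $X^\circ$.

Let $X$ be in the ball, and consider a coordinate at which $|X-X_\tau|$ is largest. There $B(X)-X$ points toward $X_\tau$, with size at least $(\theta-o(1))\|X-X_\tau\|_\infty$. So $\|X-X_\tau\|_\infty$ decreases exponentially along every solution that starts within $r/2$ of $X^\circ$. □

### A.2. Proposition 2.

*Proof.* The sets $\Omega_\tau$ are uniformly bounded and $\mu_X(s)$ is bounded below. So the paths $X^n$ are uniformly Lipschitz in the clock of $s$, and a convergent subsequence exists.

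(i) On the open set $\{u_i<0\}$, $p_i^n\to\eta$ locally uniformly. The right sides of (2) and (3) are affine in each of $p_1$ and $p_2$ separately, with coefficients continuous in $X$. They therefore pass to the limit wherever one of the two probabilities converges locally uniformly.

(ii) Let $\varphi$ be a $C^1$ function on $[\eta,\bar p]$, and put
$$\Phi_n(u)=\int_{-\infty}^u\big(\varphi(\sigma_{\tau_n}(v))-\varphi(\eta)\big)\,dv .$$
Since $0\le\sigma_\tau(v)-\eta\le e^{v/\tau}$ and $u_i^n<0$, we have $\Phi_n(u_i^n)=O(\tau_n)$ uniformly in time. Its time derivative $(\varphi(p_i^n)-\varphi(\eta))\dot u_i^n$ is bounded, so it tends to 0 weak-$*$. Hence $\varphi(p_i^n)\dot u_i^n$ tends weak-$*$ to $\varphi(\eta)\dot u_i$, which vanishes almost everywhere on $\{u_i=0\}$.

By (2) and (3),
$$e_i^n=-\frac{\dot u_i^n+p_i^n(c_i^n+u_i^n)}{1-2p_i^n},\qquad\dot V_i^n=(1-p_i^n)\,e_i^n .$$
On bounded subsets of $\{u_i=0\}$, we have $c_i^n+u_i^n\ge c_0-o(1)$ uniformly. Take first $\varphi(p)=1/(1-2p)$ and then $\varphi(p)=(1-p)/(1-2p)$. Both functions are at least 1. Passing to weak limits gives $e_i\le-c_0p_i$ and $\dot V_i\le-c_0p_i$ almost everywhere on $\{u_i=0\}$. Finally, $\dot m_i-\dot V_i=\dot u_i=0$ almost everywhere on that set. □
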